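# Version-independent information-monotone risk functionals: the dual representation and its size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-period acceptability functional is information monotone if a finer filtration never lowers the value of a cash-flow process $(Y_1,\dots,Y_T)$. Pflug and Römisch described this property by a condition on the conjugates belonging to all filtrations. They also noted that polyhedral functionals, the optimal values of linear multi-stage programs, always have it. We prove a converse for upper semicontinuous acceptability functionals on $L_p$ that depend only on the nested distribution. Such a functional is information monotone if and only if it is the infimum of countably many explicit polyhedral functionals, built from its values on finite trees. Otherwise the same formula yields its largest version-independent information-monotone minorant.

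We then determine the worst-case size of the representation for $L_1$-Lipschitz functionals and cash flows bounded by one. At accuracy $\varepsilon$, the number of programs needed is a $T$-fold exponential of a quantity of order $\varepsilon^{-1/2}$. The number of variables needed at date $t$, $1\le t\le T-2$, is a $(T-1-t)$-fold exponential of such a quantity. One positively homogeneous functional attains the lower bounds for all small $\varepsilon$. Finally, for $T\ge2$, concave programs with a bounded number of variables do not generate the whole class, even if mixtures and limits are allowed.

**Key words:** Acceptability functional, information monotonicity, dual representation, polyhedral risk functional, nested distribution, causal transport, metric entropy

## 1 Introduction

Dual representations have been central to risk measurement since the work of Artzner, Delbaen, Eber and Heath [2]. For one period and law invariant functionals they take a concrete form, since every such functional is built from mixtures of the average value-at-risk [14, 11]. With several periods, the value of a cash flow also depends on the time at which it becomes known. Pflug and Römisch [16] therefore made the filtration an argument of the functional.

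Fix $T\ge1$ and $p\in[1,\infty)$. For a filtration $\mathfrak F=(\mathcal F_0,\dots,\mathcal F_T)$ with trivial $\mathcal F_0$, let $\mathcal Y(\mathfrak F)=\times_{t=1}^TL_p(\mathcal F_t)$ and $\langle Z,Y\rangle=\sum_t\mathbb E(Z_tY_t)$. An *acceptability functional* assigns a value $\mathcal A(Y;\mathfrak F)\in[-\infty,\infty)$ to each pair with $Y\in\mathcal Y(\mathfrak F)$, is not identically $-\infty$, and satisfies:

**(MA1)** $\mathcal A(Y+W;\mathfrak F)=\mathcal A(Y;\mathfrak F)+\pi(W)$ for all $W$ in a given linear subspace $\mathcal W(\mathfrak F)$, possibly $\{0\}$, with $\pi$ linear.

**(MA2)** $\mathcal A(\cdot\,;\mathfrak F)$ is concave.

**(MA3)** $\mathcal A(\cdot\,;\mathfrak F)$ is nondecreasing.

The associated risk functional is $-\mathcal A$. We call $\mathcal A$ *information monotone* if

**(MA0)** $\mathfrak F\subseteq\mathfrak F'$ implies $\mathcal A(Y;\mathfrak F)\le\mathcal A(Y;\mathfrak F')$.

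If $\mathcal A(\cdot\,;\mathfrak F)$ is proper and upper semicontinuous (u.s.c.), Theorem 3.3 of [16] gives
$$\mathcal A(Y;\mathfrak F)=\inf\big\{\langle Z,Y\rangle-\mathcal A^+(Z;\mathfrak F):\ Z\ge0,\ \langle Z,\cdot\rangle=\pi\text{ on }\mathcal W(\mathfrak F)\big\}.\tag{1}$$
Here $Z$ ranges over the dual of $\mathcal Y(\mathfrak F)$, and $\mathcal A^+(Z;\mathfrak F)=\inf_Y\{\langle Z,Y\rangle-\mathcal A(Y;\mathfrak F)\}$. By the same theorem, (MA0) holds if the penalty decreases and $\mathcal W(\mathfrak F)$ increases with $\mathfrak F$. This passes the question from $\mathcal A$ to $\mathcal A^+$, and it does not say what the information-monotone functionals look like. The condition on $\mathcal W$ alone is not enough, although the first half of that theorem states it as sufficient. The nested average value-at-risk has $\mathcal W=\mathbb R^T$ and violates (MA0) [16, Examples 4.3 and 4.8].

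The main source of examples in [16] is optimization. Following [9, 16], a functional is *polyhedral* if
$$\Phi(Y;\mathfrak F)=\sup\Big\{\mathbb E\sum_{t=0}^Tc_t^\top v_t:\ v_t\in L_p(\mathcal F_t;\mathbb R^{k_t}),\ v_t\in V_t,\ \sum_{\tau=0}^tB_{t,\tau}v_{t-\tau}=r_t(Y_t)\Big\},\tag{2}$$
with fixed vectors $c_t$, matrices $B_{t,\tau}$, polyhedral cones $V_t$ and affine maps $r_t$, where $r_0$ is constant. These functionals are information monotone. They are also *version independent*, that is, they depend only on the nested distribution [15].

We show that, up to taking infima, there are no other u.s.c. version-independent examples. Theorem 3.1 replaces the family of conjugates in (1) by a single penalty, computed on finite trees and independent of $\mathfrak F$. Theorem 4.1 gives upper and lower bounds, matching up to the constant in the top exponent, for the size of this representation in the Lipschitz case. Theorem 4.5 shows that for $T\ge2$ no family of concave programs of bounded dimension can play the role which the average value-at-risk plays for $T=1$.

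The closest earlier results are the following. Kovacevic and Pflug [13] characterized information monotonicity for compositions of positively homogeneous conditional mappings. Beiglböck, Pesenti and Sylvestre [6] obtained a nested Kusuoka representation for time-consistent version-independent functionals, and Schachermayer and Sylvestre [18] removed its Fatou assumption. We assume neither a composition structure nor time consistency. Beiglböck, Pammer and Schrott [5, Theorem 1.8] expressed the conjugates of version-independent functionals on $L_2$ through maximal covariances over bicausal couplings. That description does not distinguish the functionals satisfying (MA0). We use couplings that are causal in one direction only. Their duality theory is developed in [3], and their link with enlargements of filtrations in [1].

We write $Y\lhd\mathfrak F$ for adaptedness, $[n]=\{1,\dots,n\}$ and $x_{\le t}=(x_1,\dots,x_t)$. Iterated exponentials are denoted by $\exp_0(x)=x$ and $\exp_{j+1}(x)=e^{\exp_j(x)}$.

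Section 2 introduces the building blocks. Section 3 proves the representation and applies it to the nested average value-at-risk. Section 4 deals with its size.

## 2 Nested distributions and tree functionals

The *prediction process* of a pair $(Y;\mathfrak F)$ is defined backwards by
$$\xi_T=Y_T,\qquad\xi_t=\big(Y_t,\mathcal L(\xi_{t+1}|\mathcal F_t)\big),$$
where $\mathcal L(\cdot|\cdot)$ denotes the conditional law. The *nested distribution* is the law of $\xi_1$. It determines the law of $\xi$ (see [15, 4]). A filtration $\mathfrak G\subseteq\mathfrak F$ is *immersed* in $\mathfrak F$ if $\mathcal F_t$ and $\mathcal G_T$ are conditionally independent given $\mathcal G_t$ for every $t$. Backward induction gives two standard facts.

**(N1)** If $Y\lhd\mathfrak G$ and $\mathfrak G$ is immersed in $\mathfrak F$, then $(Y;\mathfrak G)$ and $(Y;\mathfrak F)$ have the same prediction process.

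**(N2)** If $\eta\lhd\mathfrak F$ and each $\mathcal L(\eta_t|\mathcal F_{t-1})$ is a function of $\eta_{<t}$, then the filtration generated by $\eta$ is immersed in $\mathfrak F$. This applies to $\eta=\xi$.

We regard a version-independent functional as defined on all probability spaces. Random variables and σ-fields keep their names when the space is extended. A *refinement* of $\mathfrak F$ is a filtration $\mathfrak H\supseteq\mathfrak F$ on an extension.

**Remark 2.1** A version-independent functional given on one atomless space extends uniquely to all spaces. The extension preserves (MA0), (MA2), (MA3) and upper semicontinuity. Indeed, countably many processes adapted to one filtration can be moved to that space by copying the law of their joint prediction process. For $\mathfrak F\subseteq\mathfrak F'$ with prediction processes $\xi,\xi'$, one copies the law of $(\xi,\xi')$ and uses the filtrations generated by $\xi$ and by $(\xi,\xi')$.

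To see that (2) is version independent, let $\mathfrak G$ be generated by $\xi$. If $v$ is feasible, then $\mathbb E(v_t|\mathcal G_T)=\mathbb E(v_t|\mathcal G_t)$ defines a feasible policy with the same value. Hence the supremum depends only on the law of $\xi$.

A *tree* is given by branching numbers $N=(N_1,\dots,N_T)$. Its nodes of depth $t$ form the set $\Sigma_t=[N_1]\times\dots\times[N_t]$. We equip $\Sigma_T$ with the uniform law and the coordinate filtration $\mathfrak S_N$. The adapted processes on the tree form the finite-dimensional space $\mathcal Y_N=\times_t\mathbb R^{\Sigma_t}$. A *weight* is a nonnegative element $z$ of some $\mathcal Y_N$. For a random path $S$ in $\Sigma_T$, we write $z(S)$ for the process $z_t(S_{\le t})$.

**Definition 2.2** *A random path $S$ in $\Sigma_T$, defined on an extension, is $\mathfrak F$-unpredictable if each $S_t$ is uniform on $[N_t]$ and independent of $\mathcal F_{t-1}\vee\sigma(S_{<t})$. The tree functional with weight $z$ is*
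$$\Psi_z(Y;\mathfrak F)=\inf\{\langle z(S),Y\rangle:\ S\text{ is }\mathfrak F\text{-unpredictable}\}.\tag{3}$$

The step $S_t$ may depend on the future of $\mathfrak F$. In $Y$, the functional $\Psi_z$ is finite, nondecreasing, positively homogeneous, superadditive and $L_1$-Lipschitz. It is also continuous in $z\in\mathcal Y_N$. The next result is a form of causal transport duality (cf. [3]).

**Proposition 2.3** *(Polyhedrality) The infimum in (3) is attained by a path defined on $\Omega\times\Sigma_T$. For $\vartheta\in\mathbb R$, the number $\Psi_z(Y;\mathfrak F)-\vartheta$ is the supremum of $\mathbb E(w)$ over $w\in L_p(\mathcal F_T)$ and $h_t\in L_p(\mathcal F_t;\mathbb R^{\Sigma_{t+1}})$, $0\le t<T$, subject to*
$$\begin{aligned}
\tfrac1{N_1}\textstyle\sum_jh_0(j)&\le-\vartheta,\\
\tfrac1{N_{t+1}}\textstyle\sum_jh_t(s,j)&\le h_{t-1}(s)+z_t(s)Y_t&&(s\in\Sigma_t,\ 1\le t<T),\\
w&\le h_{T-1}(s)+z_T(s)Y_T&&(s\in\Sigma_T).
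\end{aligned}\tag{4}$$
*In particular, $\Psi_z-\vartheta$ is polyhedral, information monotone and version independent.*

**Proof.** We may take $\vartheta=0$. By raising $h_0,h_1,\dots$ in turn, we may assume equality in the first two lines of (4). Put $x_t(s,j)=h_{t-1}(s,j)-N_t^{-1}\sum_ih_{t-1}(s,i)$. Then $x$ ranges over the linear space of all families $x_t\in L_p(\mathcal F_{t-1};\mathbb R^{\Sigma_t})$ with $\sum_jx_t(s,j)=0$. The optimal value is
$$\sup_x\mathbb E\min_{s\in\Sigma_T}\sum_t\big(z_t(s_{\le t})Y_t+x_t(s_{\le t})\big)=\sup_x\min_\kappa\mathbb E\sum_{s\in\Sigma_T}\kappa(s)\sum_t\big(z_t(s_{\le t})Y_t+x_t(s_{\le t})\big),$$
where $\kappa$ runs through the $\mathcal F_T$-measurable probability vectors on $\Sigma_T$. These form a convex weak\* compact subset of $L_\infty$. The objective is affine in each argument and weak\* continuous in $\kappa$. By the minimax theorem [10], we may interchange $\sup$ and $\min$.

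Let $S$ have conditional law $\kappa$ given $\mathcal F_T$. The supremum over $x$ of $\sum_t\mathbb E\,x_t(S_{\le t})$ is $0$ if $\mathbb P(S_{\le t}=(s,j)|\mathcal F_{t-1})$ does not depend on $j$, for all $t$ and $s$. Otherwise it is $+\infty$. The former condition says that $S$ is unpredictable. Both this condition and $\langle z(S),Y\rangle$ depend on $S$ only through $\kappa$, and every $\kappa$ is realized on $\Omega\times\Sigma_T$. Finally, slack variables bring (4) into the form (2). □

We need a variant of the known fact that every nested distribution can be realized on the unit cube (see [5]). Equip $\Sigma_T\times[0,1)^T$ with the uniform law. Denote its coordinates by $(\sigma,u)$, and let $\mathfrak U$ be the filtration generated by the pairs $(\sigma_t,u_t)$.

**Lemma 2.4** *Let $Y\in\mathcal Y(\mathfrak H)$, and let $S\lhd\mathfrak H$ be $\mathfrak H$-unpredictable. There is $\tilde Y\in\mathcal Y(\mathfrak U)$ such that $(\tilde Y;\mathfrak U)$ has the nested distribution of $(Y;\mathfrak H)$, and $(\tilde Y,\sigma)$ has the law of $(Y,S)$.*

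**Proof.** Let $\xi$ be the prediction process of $(Y;\mathfrak H)$. Choose Borel maps $g_t$ such that $g_t(\xi_{<t},S_{\le t},\cdot)$ carries Lebesgue measure to $\mathcal L(\xi_t|\xi_{<t},S_{\le t})$. Put $\tilde\xi_t=g_t(\tilde\xi_{<t},\sigma_{\le t},u_t)$. Since $S_t$ is uniform and independent of $(\xi_{<t},S_{<t})$, induction shows that $(\tilde\xi,\sigma)$ has the law of $(\xi,S)$.

By construction, $\mathcal L(\tilde\xi_{t+1}|\mathcal U_t)=\mathcal L(\tilde\xi_{t+1}|\tilde\xi_{\le t},\sigma_{\le t})$. The right-hand side is the second component of $\tilde\xi_t$, because the corresponding identity holds for $(\xi,S)$ by the tower property. Thus $\tilde\xi$ is the prediction process of its first components $\tilde Y$. □

For bounded terminal payoffs, the next inequality is essentially [18, Proposition 4.1]. In $L_p$ it has a short proof.

**Lemma 2.5** *(Averaging) Let $\mathcal A$ be a u.s.c. version-independent acceptability functional. Let $Y,S,\mathfrak H$ be as in Lemma 2.4, and put $y_t(s)=\mathbb E(Y_t|S_{\le t}=s)$. Then $\mathcal A(Y;\mathfrak H)\le\mathcal A(y;\mathfrak S_N)$.*

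**Proof.** We may assume that $\mathfrak H=\mathfrak U$, $S=\sigma$ and $\mathcal A(Y;\mathfrak U)>-\infty$. For $a\in[0,1)^T$, let $Y^a(\sigma,u)=Y(\sigma,u+a\bmod1)$. The shift preserves the measure and each $\mathcal U_t$. Hence, for every dual element $Z$,
$$\mathcal A(Y;\mathfrak U)=\mathcal A(Y^a;\mathfrak U)\le\langle Z,Y^a\rangle-\mathcal A^+(Z;\mathfrak U).$$
Integrate over $a$, using $\int Y^a\,da=y(\sigma)$, and take the infimum over $Z$. The Fenchel–Moreau theorem gives $\mathcal A(Y;\mathfrak U)\le\mathcal A(y(\sigma);\mathfrak U)$. By (N1) and (N2), the last value equals $\mathcal A(y;\mathfrak S_N)$. □

The case $N=(1,\dots,1)$ shows that $\mathcal A$ is finite at some deterministic process. So $\mathcal A(\cdot\,;\mathfrak F)$ is proper for every $\mathfrak F$.

## 3 Information monotonicity and dual representation

For a weight $z\in\mathcal Y_N$, consider the finite-dimensional conjugate
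$$\theta(z)=\inf_{y\in\mathcal Y_N}\{\langle z,y\rangle-\mathcal A(y;\mathfrak S_N)\}.$$
Let $\mathcal Z_{\mathcal A}$ be the set of weights, on all trees, with $\theta(z)>-\infty$.

**Theorem 3.1** *(Representation) Let $\mathcal A$ be a u.s.c. version-independent acceptability functional. Then*
$$\underline{\mathcal A}(Y;\mathfrak F):=\inf_{z\in\mathcal Z_{\mathcal A}}\{\Psi_z(Y;\mathfrak F)-\theta(z)\}=\inf\{\mathcal A(Y;\mathfrak H):\ \mathfrak H\text{ is a refinement of }\mathfrak F\}.\tag{5}$$
*A fixed countable subset of $\mathcal Z_{\mathcal A}$ suffices in (5). The functional $\underline{\mathcal A}$, which may be identically $-\infty$, is the largest version-independent information-monotone minorant of $\mathcal A$. The following are equivalent:*

*(i) $\mathcal A$ is information monotone;*

*(ii) (MA0) holds on all finite probability spaces;*

*(iii) $\mathcal A=\underline{\mathcal A}$;*

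*(iv) $\mathcal A$ is an infimum of polyhedral functionals.*

*In this case every $\Psi_z$ with $z\in\mathcal Z_{\mathcal A}$ satisfies (MA0)–(MA3), with the same pair $(\mathcal W,\pi)$ as $\mathcal A$.*

**Proof.** Let $z\in\mathcal Z_{\mathcal A}$, let $S$ be $\mathfrak F$-unpredictable, and put $\mathcal H_t=\mathcal F_t\vee\sigma(S_{\le t})$. Then $S$ is adapted to $\mathfrak H$ and $\mathfrak H$-unpredictable. Lemma 2.5 gives
$$\mathcal A(Y;\mathfrak H)\le\mathcal A(y;\mathfrak S_N)\le\langle z,y\rangle-\theta(z)=\langle z(S),Y\rangle-\theta(z).\tag{6}$$
This proves "$\ge$" in (5).

Next we show that $\underline{\mathcal A}\le\mathcal A$. Both functionals are version independent. By Lemma 2.4 with $N=(1,\dots,1)$, we may therefore work on $[0,1)^T$ with the filtration $\mathfrak U$. The path $S^n_t=\lfloor2^nu_t\rfloor+1$ in the tree $N(n)=(2^n,\dots,2^n)$ is adapted and unpredictable. Put $y^n_t(s)=\mathbb E(Y_t|S^n_{\le t}=s)$. By martingale convergence, $y^n(S^n)\to Y$ in $\mathcal Y(\mathfrak U)$.

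Let $Z\ge0$ be a dual element with $\mathcal A^+(Z;\mathfrak U)>-\infty$, and put $z^n_t(s)=\mathbb E(Z_t|S^n_{\le t}=s)$. For every $y\in\mathcal Y_{N(n)}$,
$$\langle z^n,y\rangle-\mathcal A(y;\mathfrak S_{N(n)})=\langle Z,y(S^n)\rangle-\mathcal A(y(S^n);\mathfrak U)\ge\mathcal A^+(Z;\mathfrak U).$$
Thus $\theta(z^n)\ge\mathcal A^+(Z;\mathfrak U)$, and
$$\underline{\mathcal A}(Y;\mathfrak U)\le\langle z^n(S^n),Y\rangle-\theta(z^n)\le\langle Z,y^n(S^n)\rangle-\mathcal A^+(Z;\mathfrak U).$$
Letting $n\to\infty$ and using (1), we obtain $\underline{\mathcal A}\le\mathcal A$.

Now let $\mathcal A'$ be any version-independent information-monotone minorant of $\mathcal A$. Then $\mathcal A'(Y;\mathfrak F)\le\mathcal A'(Y;\mathfrak H)\le\mathcal A(Y;\mathfrak H)$ for every refinement $\mathfrak H$. By Proposition 2.3, $\underline{\mathcal A}$ is such a minorant. This proves "$\le$" in (5), as well as maximality.

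For each $N$, the graph of $\theta$ over $\mathcal Z_{\mathcal A}\cap\mathcal Y_N$ has a countable dense subset. Since $\Psi_z(Y;\mathfrak F)$ is continuous in $z$, these subsets suffice in (5).

The implications (iii)⇒(iv)⇒(i)⇒(ii) are clear. Assume (ii), and let $z\in\mathcal Z_{\mathcal A}$. If $\Omega$ is finite, an optimal path in (3) exists on the finite space $\Omega\times\Sigma_T$. Hence (ii) and (6) give $\mathcal A\le\Psi_z-\theta(z)$ on finite spaces. For $Y$ on the cube, Lemma 2.5 then yields
$$\mathcal A(Y;\mathfrak U)\le\mathcal A(y^n;\mathfrak S_{N(n)})\le\Psi_z(y^n(S^n);\mathfrak U)-\theta(z)\longrightarrow\Psi_z(Y;\mathfrak U)-\theta(z).$$
So $\mathcal A\le\underline{\mathcal A}$, and (iii) follows.

It remains to verify (MA1) for $\Psi_z$. Fix $\mathfrak F$, a process $Y^0$ at which $\mathcal A$ is finite, and $W\in\mathcal W(\mathfrak F)$. By (iii),
$$\Psi_z(Y^0+\lambda W)\ge\mathcal A(Y^0)+\theta(z)+\lambda\pi(W).$$
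Dividing by $\lambda\to\infty$ gives $\Psi_z(W)\ge\pi(W)$. Superadditivity implies $\Psi_z(Y+W)\ge\Psi_z(Y)+\pi(W)$. The same inequality for $Y+W$ and $-W$ gives equality. □

**Remark 3.2**

(a) Conversely, every infimum of functionals $\Psi_z-\vartheta_z$ is u.s.c. and version independent, and it satisfies (MA0), (MA2) and (MA3). So neither upper semicontinuity nor version independence can be dropped from the theorem.

(b) Under (i), $\mathcal A$ is the optimal value of a single linear multi-stage program with countably many variables. One maximizes $c$ subject to $c\le\mathbb E(w^z)$ and to the constraints (4) with $\vartheta=\theta(z)$, for all $z$ in the countable set.

(c) For $T=1$, the rearrangement inequality shows that $\Psi_z$ is a nonnegative combination of the functionals $\mathbb{AV@R}_{j/N_1}$. We recover the representation of [14, 11], and (4) corresponds to the known linear programs for such combinations [17, 12].

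**Example 3.3** *(Nested average value-at-risk)* By [16, Example 4.6], $n\mathbb{AV@R}_\alpha(Y;\mathfrak F)$ is the infimum of $\mathbb E(M_T\sum_tY_t)$ over all *adapted* $M$ with
$$M_0=1,\qquad0\le M_t\le M_{t-1}/\alpha,\qquad\mathbb E(M_t-M_{t-1}|\mathcal F_{t-1})=0.\tag{7}$$
Let $\varphi_a(x)=a-\alpha^{-1}(a-x)_+$. We claim that its minorant (5) is the polyhedral functional
$$R(Y;\mathfrak F)=\sup\Big\{\mathbb E\Big[\varphi_{a_0}\circ\dots\circ\varphi_{a_{T-1}}\Big(\sum_tY_t\Big)\Big]:\ a_t\in L_p(\mathcal F_t)\Big\}.$$
Thus the best information-monotone minorant is obtained by composing the formula of [17] pathwise, without inner conditional expectations.

For $m\ge0$ we have $m\varphi_a(x)=\min\{m'x+(m-m')a:0\le m'\le m/\alpha\}$. Iterate this identity and apply the minimax theorem as in Proposition 2.3. It follows that $R$ is the minimum of $\mathbb E(M_T\sum_tY_t)$ over all $\mathcal F_T$-measurable $M$ satisfying (7), adapted or not. Hence $R(Y;\mathfrak F)\le R(Y;\mathfrak H)\le n\mathbb{AV@R}_\alpha(Y;\mathfrak H)$ for every refinement $\mathfrak H$.

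Conversely, take a minimizer $M$ and an independent uniform variable $U$. The events $E_t=\{U\le\alpha^tM_t\}$ decrease, and (7) gives $\mathbb P(B\cap E_t)=\alpha\,\mathbb P(B\cap E_{t-1})$ for $B\in\mathcal F_{t-1}$. So $\alpha^{-t}\mathbb 1_{E_t}$ is adapted to $\mathcal H_t=\mathcal F_t\vee\sigma(E_1,\dots,E_t)$ and satisfies (7) for $\mathfrak H$. Its objective value is that of $M$. Therefore $n\mathbb{AV@R}_\alpha(Y;\mathfrak H)\le R(Y;\mathfrak F)$.

## 4 The size of the representation

For $L\ge2$, let $\mathfrak A_L$ be the class of real-valued, version-independent, information-monotone acceptability functionals with $\mathcal A(0;\mathfrak F)=0$ and
$$|\mathcal A(Y;\mathfrak F)-\mathcal A(Y';\mathfrak F)|\le L\sum_t\mathbb E|Y_t-Y'_t|.$$
The distance $\|\mathcal A-\mathcal A'\|$ is the supremum of $|\mathcal A-\mathcal A'|$ over all pairs with $|Y_t|\le1$ for every $t$.

Some of our lower bounds apply to programs far more general than (2). We call $\Phi$ a *value function* if, on finite probability spaces,
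$$\Phi(Y;\mathfrak F)=\sup\{\mathbb E\,f(Y,v_0,\dots,v_T):\ v_t\text{ is }\mathcal F_t\text{-measurable with values in }\mathbb R^{k_t}\}\tag{8}$$
for some function $f$ with values in $[-\infty,\infty)$. Every polyhedral functional is of this form with concave $f$.

**Theorem 4.1** *(Size) There is a positively homogeneous $\mathcal A^*\in\mathfrak A_2$ that satisfies (MA1) with $\mathcal W=\times_tL_p(\mathcal F_{t-1})$ and $\pi(W)=\sum_t\mathbb E(W_t)$, and there are constants $c,C,\varepsilon_0>0$ depending only on $T$ and $L$, such that the following holds for $0<\varepsilon<\varepsilon_0$.*

*(a) Every $\mathcal A\in\mathfrak A_L$ is within distance $\varepsilon$ of a minimum of at most $\exp_T(C\varepsilon^{-1/2})$ functionals $\Psi_z-\vartheta$. Each of them can be written in the form (2) with*
$$k_t\le\exp_{T-1-t}(C\varepsilon^{-1/2})\quad(0\le t\le T-2),\qquad k_{T-1}\le C/\varepsilon.\tag{9}$$

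*(b) If a minimum of $m$ value functions is within distance $\varepsilon$ of $\mathcal A^*$, then $m\ge\exp_T(c\varepsilon^{-1/2})$.*

*(c) If the infimum of any family of functionals (2) is within distance $\varepsilon$ of $\mathcal A^*$, then some member has $k_t\ge\exp_{T-1-t}(c\varepsilon^{-1/2})$ for all $1\le t\le T-1$.*

*(d) The logarithm of the least number of $\varepsilon$-balls covering $\mathfrak A_L$ lies between $\exp_T(c\varepsilon^{-1/2})$ and $\exp_T(C\varepsilon^{-1/2})$.*

By (d), no other way of encoding these functionals avoids a $T$-fold exponential number of bits. At date $T-1$, the bounds in (a) and (c) leave a gap between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, which we do not close.

The proof occupies Sections 4.1 and 4.2. The constant $C$ may change from line to line.

### 4.1 Upper bounds

We compare trees after matching their subtrees, as is done for iterated Kantorovich metrics (cf. [19]). The exponent $1/2$ arises because at the last date only partial sums of the sorted weights matter.

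**Lemma 4.2** *For small $\varepsilon$ there is a set $\hat{\mathcal Z}$ of at most $\exp_T(C\varepsilon^{-1/2})$ weights bounded by $L$ such that every weight $z\le L$ satisfies $\|\Psi_z-\Psi_{\hat z}\|\le\varepsilon$ for some $\hat z\in\hat{\mathcal Z}$. Each functional $\Psi_{\hat z}-\vartheta$ has a representation (2) obeying (9).*

**Proof.** Two operations leave $\Psi_z$ unchanged. The first permutes the children of a node, together with their subtrees. It maps unpredictable paths bijectively to unpredictable paths. The second replaces every node of depth $t$ by $q$ identical copies. Here an unpredictable path is lifted by an independent uniform choice of the copy, and the projection of an unpredictable path is unpredictable.

*Step 1: a distance estimate.* For a node $s$ of depth $T-1$, sort the weights $z_T(s,\cdot)$ in decreasing order. Let $\Lambda_z(s)$ be the piecewise linear function on $[0,1]$ with the values $N_T^{-1}\sum_{i\le j}z_T(s,i)$ at the points $j/N_T$. We claim that for two weights on the same tree
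$$\|\Psi_z-\Psi_{z'}\|\le\sum_{t<T}\mathbb E|z_t-z'_t|+3\,\mathbb E\|\Lambda_z-\Lambda_{z'}\|_\infty.\tag{10}$$
We may assume that both are sorted. Let $|Y_t|\le1$, let $S$ be unpredictable, and put
$$\mathcal G=\mathcal F_{T-1}\vee\sigma(S_{<T}),\qquad m_j=N_T\,\mathbb E(Y_T\mathbb 1_{\{S_T=j\}}|\mathcal G)\in[-1,1].$$
Then $\mathbb E(z_T(S)Y_T)=\mathbb E\big(N_T^{-1}\sum_jz_T(S_{<T},j)m_j\big)$. Apply to $S_T$ a $\mathcal G$-measurable permutation that makes $(m_j)$ nondecreasing. The path remains unpredictable, and $\langle z(S),Y\rangle$ does not increase. Summation by parts now gives
$$\Big|N_T^{-1}\sum_j(z_T-z'_T)(S_{<T},j)\,m_j\Big|\le\|\Lambda_z-\Lambda_{z'}\|_\infty\big(|m_{N_T}|+m_{N_T}-m_1\big)\le3\|\Lambda_z-\Lambda_{z'}\|_\infty.$$
Hence $\Psi_{z'}-\Psi_z$ is at most the right-hand side of (10). Symmetry proves the claim.

*Step 2: rounding the weights.* Let $\delta>0$ be small. By Bronshtein's theorem [8], the concave functions on $[0,1]$ that vanish at $0$ and have slopes in $[0,L]$ contain a $\delta$-net, in the supremum norm, of size at most $\exp(C\delta^{-1/2})$. Interpolate its members at the multiples of $1/\hat N_T$, where $\hat N_T=\lceil L/\delta\rceil$, and round the slopes down to multiples of $\delta$. This gives a list of vectors of length $\hat N_T$ whose curves form a $3\delta$-net.

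Replace each vector $z_T(s,\cdot)$ by the listed vector with the nearest curve, and round all other weights down to multiples of $\delta$. After passing to a common branching number, (10) shows that $\Psi_z$ moves by at most $(T+8)\delta$.

The *type* of a node is its weight together with the weighted subtree below it. Let $D_t$ be the number of possible types at depth $t$. At this stage $D_T\le1+L/\delta$ and $D_{T-1}\le\exp(C\delta^{-1/2})$.

*Step 3: rounding the frequencies.* For $t=T-1,\dots,1$ proceed as follows. Put $\hat N_t=\lceil D_t/\delta\rceil$, and copy nodes so that $N_t=q\hat N_t$ for an integer $q$. Among the children of each node of depth $t-1$, keep the largest possible multiple of $q$ of each type. Fewer than $qD_t\le\delta N_t$ children remain, and their number is a multiple of $q$. Give all of them one fixed type. By (10), this moves $\Psi_z$ by at most $(T+2)L\delta$.

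Now sort the children by type and merge blocks of $q$ identical ones. The branching number becomes $\hat N_t$, and
$$D_{t-1}\le(1+L/\delta)(\hat N_t+1)^{D_t}.$$
By induction, $D_t\le\exp_{T-t}(C\delta^{-1/2})$ for $0\le t<T$. The lists of possible types do not depend on $z$, and the total error is at most $C\delta$. Take $\delta$ to be a small multiple of $\varepsilon$, and let $\hat{\mathcal Z}$ be the list of types of the root.

*Step 4: counting variables.* Let $(h,w)$ be feasible in (4) for $\hat z$. Replace each $h_{t-1}(s)$ by its minimum over all nodes of the same depth and type as $s$. After this replacement, nodes of the same type have the same constraint. That constraint holds at a minimizing node, where the right-hand side is unchanged and the left-hand side has not increased. The constraint at the root is preserved as well.

So $D_{t+1}$ variables suffice for $h_t$. We add one variable holding a copy of $Y_t$ and impose all inequalities at date $T$, with slack variables in $v_T$. This gives (2) with $k_t\le D_{t+1}+1$ for $t<T$. □

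**Proof of (a) and of the upper bound in (d).** Let $\mathcal A\in\mathfrak A_L$ and $z\in\mathcal Z_{\mathcal A}$. Taking $y=0$ in the definition of $\theta$ shows that $\theta(z)\le0$. Taking large negative multiples of the indicator of a node shows that $z\le L$.

For $\hat z\in\hat{\mathcal Z}$, let $\vartheta(\hat z)$ be the supremum of $\theta(z)$ over all $z\in\mathcal Z_{\mathcal A}$ with $\|\Psi_z-\Psi_{\hat z}\|\le\varepsilon$. Discard $\hat z$ if there is no such $z$. Theorem 3.1 and Lemma 4.2 give
$$\Big\|\mathcal A-\min_{\hat z}\big(\Psi_{\hat z}-\vartheta(\hat z)\big)\Big\|\le\varepsilon,$$
which proves (a).

If $|Y_t|\le1$ for all $t$, both $\mathcal A$ and $\Psi_{\hat z}$ are bounded by $TL$ in absolute value. So for $\varepsilon\le1$ the terms with $\vartheta(\hat z)<-2TL-1$ can be discarded too. Round the remaining penalties to multiples of $\varepsilon$. We obtain a $2\varepsilon$-net for $\mathfrak A_L$ with at most $(C/\varepsilon)^{|\hat{\mathcal Z}|}$ elements. This gives the upper bound in (d). □

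**Remark 4.3** One may replace each $\hat z$ by one of its associated weights $z\in\mathcal Z_{\mathcal A}$ with $\theta(z)\ge\vartheta(\hat z)-\varepsilon$. Thus the same number of terms of (5) approximates $\mathcal A$ from above within $3\varepsilon$. This approximation satisfies (MA1) exactly, but we do not claim (9) for it.

### 4.2 Lower bounds

A *scale* is a power of two $n\ge128$. For each scale we construct finite sets $\mathcal C_0,\dots,\mathcal C_T$, starting from
$$\mathcal C_0=\Big\{\frac{i+2}{4n}:\ i\in[2n]\Big\}\subset(0,1].$$
Given $\mathcal C_j$, fix $\ell=\lfloor|\mathcal C_j|/2\rfloor$ disjoint pairs in it. For $j=0$, take the consecutive pairs. A *transversal* is a set consisting of one element from each pair. Let $\mathcal C_{j+1}$ be a maximal family of transversals such that
$$|a\setminus b|\ge\ell/4\quad\text{for distinct }a,b\in\mathcal C_{j+1}.\tag{11}$$

We count as in the Gilbert–Varshamov bound. By Hoeffding's inequality, for a given $b$ at most a fraction $e^{-\ell/8}$ of all transversals violates (11). Hence $|\mathcal C_{j+1}|\ge e^{\ell/8}\ge\exp(|\mathcal C_j|/24)$. Since $e^{2x}\ge48e^x$ for $x\ge4$, induction gives
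$$|\mathcal C_j|\ge48\exp_j(n/24).\tag{12}$$

Each $K\in\mathcal C_T$ defines a random chain. Put $b_0=K$, and at date $t$ draw $b_t$ uniformly from the set $b_{t-1}$. Then $b_t\in\mathcal C_{T-t}$, so $b_T$ is a number. At date $T$, also draw two independent fair signs $e,e'$, and put
$$X^K=e\sqrt{(1+e'b_T)/2}.$$
This is a function on a tree with $N_t=|b_{t-1}|$ for $t<T$ and $N_T=4|b_{T-1}|$. Its conditional mean at date $T-1$ is zero. Moreover,
$$|X^K|\le1,\qquad\mathbb E(X^K)^2=\tfrac12,\qquad b_T=|2(X^K)^2-1|,\qquad\frac2{4n}\le\mathbb E(b_T)-\frac14\le\frac3{4n}.\tag{13}$$
The last property holds because every element of $\mathcal C_1$ is a transversal of the consecutive pairs. Define
$$z^K=(1,\dots,1,1-X^K),\qquad\mathcal A^*=\inf_K\Psi_{z^K},$$
where $K$ runs through the sets $\mathcal C_T$ of all scales. Since $0\le z^K\le2$, the functional $\mathcal A^*$ belongs to $\mathfrak A_2$. It is positively homogeneous. For predictable $W$ and unpredictable $S$ we have $\langle z^K(S),W\rangle=\sum_t\mathbb E(W_t)$, which gives (MA1).

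A *test pair* of scale $n$ is obtained as follows. Start from a possibly random $a_0\in\mathcal C_T$, and generate $a_1,\dots,a_T$ and $X$ by the above rule. Put $Y=(0,\dots,0,X)$, and take any filtration $\mathfrak H$ to which $Y$ and $(a_t)_{t\ge1}$ are adapted.

**Lemma 4.4** *Let $(Y;\mathfrak H)$ be a test pair of scale $n$. Let $S$ be an $\mathfrak H$-unpredictable path in the tree of $K$, with chain $(b_t)$. Then $\langle z^K(S),Y\rangle\ge-\frac12$. If $K$ has a different scale, or if $\mathbb P(a_t\ne b_t)\ge1/8$ for some $t\ge1$, then*
$$\langle z^K(S),Y\rangle\ge-\tfrac12+\gamma n^{-2},\qquad\gamma=2^{-4T-11}.$$

**Proof.** Both $X$ and $X^K(S)$ have mean $0$ and second moment $1/2$. The map $x\mapsto|2x^2-1|$ is $4$-Lipschitz on $[-1,1]$. Therefore
$$\langle z^K(S),Y\rangle=-\tfrac12+\tfrac12\mathbb E\big(X-X^K(S)\big)^2\ge-\tfrac12+\tfrac1{32}\big(\mathbb E|a_T-b_T|\big)^2.$$
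It suffices to show that $\mathbb E|a_T-b_T|\ge4^{-T}/(8n)$. If the scales differ, they differ by a factor of at least two. Then (13) gives $|\mathbb E(a_T)-\mathbb E(b_T)|\ge1/(8n)$.

Suppose the scales agree, and let $1\le t<T$. Given $\mathcal H_t\vee\sigma(S_{\le t})$, the element $b_{t+1}$ is uniform on $b_t$. On the event $\{a_t\ne b_t\}$ it falls outside $a_t$ with conditional probability at least $1/4$, by (11). Since $a_{t+1}\in a_t$,
$$\mathbb P(a_{t+1}\ne b_{t+1})\ge\tfrac14\,\mathbb P(a_t\ne b_t).$$
Hence $\mathbb P(a_T\ne b_T)\ge4^{-T}/2$. Distinct points of $\mathcal C_0$ are at least $1/(4n)$ apart, and the estimate follows. □

For the rest of the proof, let $n$ be the largest scale with $\gamma n^{-2}>2\varepsilon$. It exists for small $\varepsilon$, and $n\ge\frac12(\gamma/(2\varepsilon))^{1/2}$. For $J\in\mathcal C_T$, let $P_J$ be the test pair with $a_0=J$ on its own tree. Using the coordinate path and Lemma 4.4, we find
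$$\Psi_{z^J}(P_J)=\mathcal A^*(P_J)=-\tfrac12.$$

**Proof of (b).** For $J\ne J'$, let $P_{J,J'}$ be the pair in which a fair coin, revealed at date $1$, selects $P_J$ or $P_{J'}$. Any $K$ of scale $n$ differs from $J$ or from $J'$. So (11) gives $\mathbb P(a_1\ne b_1)\ge\mathbb P(a_1\notin K)\ge1/8$. By Lemma 4.4,
$$\mathcal A^*(P_{J,J'})>-\tfrac12+2\varepsilon.\tag{14}$$
A policy in (8) for $P_{J,J'}$ restricts to policies for $P_J$ and $P_{J'}$, and its value is the average of their values. Hence every value function satisfies $\Phi(P_{J,J'})\le\max\{\Phi(P_J),\Phi(P_{J'})\}$.

Suppose that $\|\mathcal A^*-\min_{i\le m}\Phi_i\|\le\varepsilon$ and $m<|\mathcal C_T|$. Then one index $i$ attains the minimum at two different pairs $P_J$ and $P_{J'}$. It follows that $\Phi_i(P_{J,J'})\le-\frac12+\varepsilon$, which contradicts (14). So $m\ge|\mathcal C_T|$, and (12) applies. □

**Proof of (c).** Fix $J$ and write $P_J=(Y;\mathfrak F)$. The family contains a member $\Phi$ with
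$$\Phi(P_J)<-\tfrac12+\gamma n^{-2}-\varepsilon.$$
This value is finite, since $\Phi\ge\mathcal A^*-\varepsilon$ on test pairs. Linear programming duality provides adapted multipliers $\lambda_\tau$ such that
$$\Phi(P_J)=\mathbb E\sum_\tau\lambda_\tau^\top r_\tau(Y_\tau),\qquad\mathbb E(G_\tau|\mathcal F_\tau)\in V_\tau^*,\qquad G_\tau:=c_\tau-\sum_{\nu\ge\tau}B_{\nu,\nu-\tau}^\top\lambda_\nu,$$
where $V^*_\tau$ is the polar cone. For any refinement $\mathfrak H$, a feasible policy $v$ has the value $\Phi(P_J)+\sum_\tau\mathbb E(G_\tau^\top v_\tau)$. Consequently,
$$\Phi(Y;\mathfrak H)\le\Phi(P_J)\quad\text{if }\ \mathbb E(G_\tau|\mathcal H_\tau)=\mathbb E(G_\tau|\mathcal F_\tau)\text{ for all }\tau.\tag{15}$$

Suppose that $k_t+1\le|a_t|/2$ for some $1\le t\le T-1$. We construct a signal that is worthless for $\Phi$ but valuable for $\mathcal A^*$. At each node of depth $t$, consider the polytope of probability vectors $q$ on the set $a_t$ with
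$$\sum_aq(a)\,\mathbb E(G_t|\mathcal F_t,a_{t+1}=a)=\mathbb E(G_t|\mathcal F_t).$$
Its vertices $q_i$ have at most $k_t+1$ nonzero entries. It contains the uniform vector, which is therefore a convex combination $\sum_i\beta_iq_i$. Draw a signal $I$ with $\mathbb P(I=i|\mathcal F_T)=|a_t|\,\beta_iq_i(a_{t+1})$. Let $\mathfrak H$ be the refinement of $\mathfrak F$ that reveals $I$ at date $t$.

Given $\mathcal H_t$, the element $a_{t+1}$ has law $q_I$. The signal is conditionally independent of $\mathcal F_T$ given $\mathcal F_t\vee\sigma(a_{t+1})$. These two facts imply the condition in (15). Hence
$$\mathcal A^*(Y;\mathfrak H)\le\Phi(Y;\mathfrak H)+\varepsilon<-\tfrac12+\gamma n^{-2}.$$

On the other hand, let $K$ have scale $n$, and let $S$ be $\mathfrak H$-unpredictable. Then $b_{t+1}$ is conditionally uniform on a set of $|a_t|$ elements. It misses the support of $q_I$ with probability at least $1/2$, so $\mathbb P(a_{t+1}\ne b_{t+1})\ge1/2$. Lemma 4.4 now gives $\mathcal A^*(Y;\mathfrak H)\ge-\frac12+\gamma n^{-2}$, a contradiction.

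Thus $k_t>|a_t|/2-1$ for all these $t$. Since $|a_t|=\lfloor|\mathcal C_{T-1-t}|/2\rfloor$, the assertion follows from (12). □

**Proof of the lower bound in (d).** For nonempty $\mathcal J\subseteq\mathcal C_T$, the functional $\min_{K\in\mathcal J}\Psi_{z^K}$ belongs to $\mathfrak A_2$. At $P_J$ it equals $-\frac12$ if $J\in\mathcal J$. If $J\notin\mathcal J$, it exceeds $-\frac12+2\varepsilon$, by (11) and Lemma 4.4. We obtain $2^{|\mathcal C_T|}-1$ functionals at mutual distances larger than $2\varepsilon$. Together with (12), this completes the proof of Theorem 4.1. □

### 4.3 Mixtures of small programs

For $T=1$, mixtures and infima of programs with one decision variable suffice, by Remark 3.2(c). The multi-period average value-at-risk of [16, Example 4.2] and the functional of Example 3.3 also need only one variable per date in the form (8). One might hope that such programs generate the whole class once mixtures are admitted. The next result excludes this. It is in the spirit of Blackwell's comparison of experiments by problems with a bounded number of actions [7], with the dimension of a concave problem in place of the number of actions.

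**Theorem 4.5** *Let $1\le t\le T-1$ and $k\ge1$. There are pairs $P,P'$ on finite probability spaces such that $\Phi(P)\le\Phi(P')$ for every value function (8) with $f(y,\cdot)$ concave and $k_t\le k$. On the other hand, $\mathcal A(P)>\mathcal A(P')$ for a polyhedral acceptability functional $\mathcal A$ that has the form (8) with concave $f$ and $k_t=k+1$.*

*In particular, $\mathcal A$ cannot be obtained from the former value functions by nonnegative combinations, infima, suprema and pointwise limits.*

**Proof.** Let $n=k+2$. In $\mathbb R^n$, with unit vectors $e_i$ and $\mathbf 1=\sum_ie_i$, put
$$w^j=\mathbf 1-e_j,\qquad\mu^i=\mathbf 1+\sum_{j\ne i}w^j=(n-1)\mathbf 1+e_i.$$
With $\beta_0=n^2+n-1$, $\beta_1=n^2-n-1$ and $Q=n^2(n^2-n+1)$, we have
$$n\sum_i\mu^i=\beta_0\mathbf 1+\beta_1\sum_jw^j=\frac Qn\mathbf 1.\tag{16}$$

In both pairs there is a uniform state $I\in[n]$, and $Y=(0,\dots,0,y_I)$, where $-1=y_1<\dots<y_n=1$ are equally spaced. Nothing is known before date $t$. A signal arrives at date $t$, and $I$ is revealed at date $t+1$. In $P$, signal $i$ and state $l$ have joint probability $n\mu^i_l/Q$. In $P'$, signal $0$ and state $l$ have probability $\beta_0/Q$, while signal $j\in[n]$ and state $l$ have probability $\beta_1w^j_l/Q$.

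Take a policy for $P$ with finite value. Let $x^i$ be its decision at date $t$ after signal $i$, and let $u^i\in\mathbb R^n$ list the resulting payoffs in the $n$ states. By Radon's theorem, there are probability vectors $a,b$ with disjoint supports such that $\sum_ia_ix^i=\sum_ib_ix^i=:\bar x$. Keep the earlier decisions, choose $\bar x$ at date $t$, and in each state continue with the better of the two averaged continuations. By concavity, this pays at least the coordinatewise maximum
$$\bar u=\max\Big\{\sum_ia_iu^i,\ \sum_ib_iu^i\Big\}.$$
Let $g$ be the support function of $\{u^1,\dots,u^n,\bar u\}$. Choosing the best of these $n+1$ options after each signal of $P'$ gives $Q\,\Phi(P')\ge\beta_0g(\mathbf 1)+\beta_1\sum_jg(w^j)$. So it suffices to prove
$$n\sum_i\mu^i\cdot u^i\le\beta_0g(\mathbf 1)+\beta_1\sum_jg(w^j).\tag{17}$$

By (16), subtracting one vector from all payoff vectors does not affect (17). The $w^j$ form a basis, so we may assume that $g(w^j)=0$ for all $j$. Then $d:=-g(\mathbf 1)\ge0$ by sublinearity. Put $m_i=-d-\mu^i\cdot u^i$ and $m=\sum_im_i$. Since $w^j\cdot u^i\le0$,
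$$-d\ge\mathbf 1\cdot u^i\ge\mu^i\cdot u^i=-d-m_i.$$
Hence $m_i\ge0$, and
$$u^i_l=(\mathbf 1-w^l)\cdot u^i\ge-d-m,\qquad u^i_i=\big(\mu^i-(n-1)\mathbf 1\big)\cdot u^i\ge-d-m+(n-1)d.$$
As $a$ and $b$ have disjoint supports, $\bar u\ge-(d+m)\mathbf 1+(n-1)d\,(a+b)$. Summing the coordinates gives $-d\ge-n(d+m)+2(n-1)d$, that is, $nm\ge(n-1)d$. The left-hand side of (17) is therefore $-n^2d-nm\le-\beta_0d$, as required.

Now let $\eta=\frac12(y_2-y_1)^2$ and define
$$\mathcal A(Y;\mathfrak F)=\sup_{v,\,x}\ \mathbb E\Big[v+\min_i\Big\{(1-y_i)\Big(\sum_\tau Y_\tau-v\Big)+\frac{y_i^2}2+\eta x_i\Big\}\Big],$$
where $v\in\mathbb R$ and $x$ is an $\mathcal F_t$-measurable probability vector on $[n]$. Such a vector has $k+1$ free coordinates. The functional is polyhedral. It is finite, since the minimum is at most the average over $i$. It satisfies (MA1)–(MA3) with $\mathcal W=\mathbb R^T$ and $\pi(W)=\sum_\tau W_\tau$.

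At $P$ and $P'$, choosing $i=I$ bounds the objective by $\mathbb E(y_I-y_I^2/2)+\eta\,\mathbb E(x_I)$. For $v=0$ this bound is attained, by the choice of $\eta$. The largest value of $\mathbb E(x_I)$ is the probability of guessing $I$ correctly from the signal. It equals $n^3/Q$ for $P$, and $(\beta_0+n\beta_1)/Q=(n^3-1)/Q$ for $P'$. Hence $\mathcal A(P)-\mathcal A(P')=\eta/Q>0$.

Each operation listed in the theorem preserves the inequality $\Phi(P)\le\Phi(P')$, which proves the last assertion. □
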